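# Unbiased Normalized Gradient Method: Optimal Stochastic Rates without a Global Gradient Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu et al. (2017) proved an $O(1/\sqrt T)$ rate for AdaGrad with block-normalized gradients on convex problems, assuming that every block of every stochastic gradient is bounded. We show that a different normalization makes this assumption unnecessary. The normalized gradient we construct points exactly along the true gradient in expectation, and the method uses $O(N)$ samples in expectation for a budget $N$. For convex objectives of arbitrarily fast growth, with noise of bounded variance, it attains the optimal rate $O(1/\sqrt N)$ with no logarithmic factor. The constant depends on the noise and on the block gradient bounds in a neighborhood of the minimizer whose radius shrinks like $1/\sqrt N$. The noise may also explode together with the gradient. Under an almost sure version of our condition, the method needs no information about the gradients and competes with the best block partition. It also applies to quasi-convex objectives.

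## 1 Introduction

Stochastic first-order methods are best understood when gradients have a similar size throughout the domain. Training losses often violate this, with gradients that vanish in one region and explode in another. Normalization is the usual remedy. With exact gradients it works very well: the rate of normalized gradient descent depends only on the behavior of the objective near a minimizer.

Yu et al. (2017) proposed normalizing a stochastic gradient layer by layer. Their theorem concerns a variant of AdaGrad on a convex loss with $B$ blocks of sizes $d_1,\dots,d_B$ and total dimension $d$. If block $i$ of each stochastic gradient has Euclidean norm at most $M_i$, and $\|x_t-x^*\|_\infty\le D_\infty$, then the expected error after $T$ steps is at most

$$O\Big(\frac1T\Big)+\frac{D_\infty^2\sqrt{Bd}}{2\eta\sqrt T}+\frac{\eta\sum_iM_i^2\sqrt{d_i}}{\sqrt T}.\tag{1}$$

The bounds $M_i$ must hold along the whole trajectory, so exploding gradients are excluded. They are needed because the analyzed step size multiplies the gradient norm back in.

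There is a real obstacle to keeping the normalization. Suppose a scalar stochastic gradient equals $-1$ with probability $q$ and a tiny $\epsilon>0$ otherwise. Normalizing a mini-batch much smaller than $1/q$ gives the wrong sign on average. Dividing by the norm of an independent sample gives the right sign, but a second moment of order $q/\epsilon^2$.

In this paper we construct a normalization with neither defect. It lets us replace the gradient bound by the condition

$$\|F'(x,\xi)\|_\pi\le\Lambda+K\,\frac{\langle f'(x),x-x^*\rangle}{D}\tag{2}$$

or by a weaker second-moment version. Here $D$ equals $D_\infty$ for the best step size, and $\|\cdot\|_\pi$ is a weighted norm unknown to the method. The hypothesis of (1) gives (2) with $K=0$ and $\Lambda=\sum_iM_i\sqrt{d_i}$. Every convex function on $\mathbb R^d$ with bounded noise satisfies (2), and so does every finite sum of convex functions. In both cases $\Lambda$ depends on the objective only near $x^*$.

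We prove three theorems, each using $O(N)$ stochastic gradients in expectation.

1. If $\Lambda$ is known and $N\gtrsim K^2$, the expected error is $O(D\Lambda/\sqrt N)$ outside an event of probability $O(e^{-\sqrt N/10})$. The second-moment condition suffices.
2. Under (2), the same rate holds at any fixed confidence level without knowledge of $\Lambda$, $K$ or the norm.
3. Without convexity, the iterates leave any region where (2) holds with $\Lambda=0$ and $f'\neq0$, except with probability $O(K^2/N)$.

The resulting complexity $O(K^2+D^2\Lambda^2/\epsilon^2)$ is optimal in both terms.

Section 2 reviews earlier work and Section 3 describes the method. Section 4 applies the theorems to several classes of problems, and Section 5 concludes. The formal statements and their proofs are in the appendix.

## 2 Related Work

Normalized gradient descent goes back to Shor (1985) and Nesterov (1984). Its dependence on local growth alone, given exact gradients, is made explicit by Grimmer (2019), and our Proposition 1 uses the same geometric argument. Levy (2017) combined normalization with AdaGrad and weighted the iterates by inverse gradient norms. He handled noise through adaptive mini-batches. Orabona (2023) turned the deterministic argument into a general reduction and listed the stochastic case among the open problems. Hazan et al. (2015) analyzed stochastic normalized descent with large mini-batches and showed that small ones can fail.

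Several recent papers allow unbounded stochastic gradients.

- Gaash et al. (2025) treat convex $(L_0,L_1)$-smooth functions with additive light-tailed noise by clipping with an independent sample. Their thresholds depend on problem parameters, and they ask for tuning-free methods.
- Kovalev (2026) assumes that the stochastic gradient is the sum of a term with second moment at most $\mathcal G_0^2$ and a term of norm at most $\mathcal G_1(f(x)-f(x^*))$. For $\|x^*\|_2\le\mathcal R$ he obtains complexity $\tilde O((\mathcal R\mathcal G_1)^4+(\mathcal R\mathcal G_0/\epsilon)^2)$.
- Kovalev and Malinovsky (2026) give near-optimal methods when the gradient is bounded by a function of the optimality gap that obeys a concavity restriction.

All these conditions control the gradient by the optimality gap. Condition (2) does not, as Section 4.2 shows. To our knowledge, the optimal stochastic rate under (2) is new even when all constants are known.

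Our step sizes and regret bound are those of AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010). The estimator borrows two ideas from simulation. One is sampling by a Poisson race (Maddison et al., 2014; Li and El Gamal, 2018). The other is removing bias by a coupled telescoping sum (Glynn and Rhee, 2014), which has been applied to self-normalized importance sampling (Middleton et al., 2019; Deligiannidis et al., 2024). We combine them with a non-homogeneous notion of size, based on how much a gradient would enlarge the AdaGrad preconditioner. This is what lets the method adapt to an unknown norm.

## 3 Algorithm Framework

We consider the problem

$$\min_{x\in X}f(x)=\mathbb E F(x,\xi),$$

with a minimizer $x^*$. A *sample* at $x$ is an independent copy of $g=F'(x,\xi)$. It has a finite second moment and mean $f'(x)$. When $f$ is convex, $f'(x)$ is assumed to be a subgradient.

The coordinates are grouped into $m$ *cells*, each with one step size. We write $v_j$ for the part of a vector $v$ in cell $j$, and $|v_j|$ for its Euclidean norm. The default $m=d$ gives diagonal step sizes as in Yu et al., while $m=1$ gives the Euclidean setting. The domain $X=\prod_jX_j$ is a product of closed convex sets and may be $\mathbb R^d$. For a probability vector $\pi$ with positive entries, put

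$$\|v\|_1=\sum_j|v_j|,\qquad\|v\|_\infty=\max_j|v_j|,\qquad\|v\|_\pi^2=\sum_j\frac{|v_j|^2}{\pi_j}.$$

By Cauchy–Schwarz, $\|v\|_1\le\|v\|_\pi$.

As in Yu et al., we assume that all iterates satisfy $\|x_t-x^*\|_\infty\le D_\infty$. This is automatic if each $X_j$ has diameter at most $D_\infty$. For a step size $\eta>0$, define

$$D=\eta+\frac{D_\infty^2}{4\eta}\ge D_\infty,\qquad G(x)=\frac{\langle f'(x),x-x^*\rangle}{D}.$$

The choice $\eta=D_\infty/2$ gives $D=D_\infty$. For convex $f$ we have $0\le f(x)-f(x^*)\le DG(x)$. Our two growth conditions, required at the iterates for some fixed $\pi$ and $\Lambda,K\ge0$, are

$$\mathbb E\big(\|g\|_\pi-KG(x)\big)_+^2\le\Lambda^2+KG(x)^2,\tag{H1}$$

$$\|g\|_\pi\le\Lambda+KG(x)\quad\text{almost surely}.\tag{H2}$$

Clearly (H2) implies (H1).

**Size.** Fix an integer budget $N\ge1$ and a parameter $\delta\ge0$, and let $R=\sqrt N$. For an accumulator $s\in[0,\infty)^m$ and a multiplier $w>0$, define

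$$\Delta_s(v)=\sum_j\Big(\sqrt{s_j^2+|v_j|^2}-s_j\Big),\qquad u(w,g)=\sqrt{R\,\Delta_s(wg)+w^2(\|g\|_1+\delta)^2}.$$

Unless $g=0$ and $\delta=0$, the map $u(\cdot,g)$ is a smooth increasing bijection of $(0,\infty)$. Let $w(\cdot,g)$ be its inverse. In the excluded case put $w(\cdot,g)=\infty$.

**Race.** A *race* at $(x,s)$ draws samples $g^{(k)}$ at the arrival times $r_k$ of a Poisson process of rate one. Arrival $k$ receives the *key* $w(r_k,g^{(k)})$. Let $W(r)$ be the smallest key up to time $r$. If it belongs to arrival $k$, put

$$h(r)=g^{(k)}\,\partial_rw(r_k,g^{(k)}).$$

Before the first finite key, put $W(r)=\infty$ and $h(r)=0$.

**Normalized gradient.** Draw a sample $g$, and run an independent race until time $\tau$, where

$$\tau=\inf\{r>0:w(r,g)\ge W(r)\},\qquad v^+=w(\tau,g)\,g,\qquad v^-=\int_0^\tau h(r)\,dr.\tag{3}$$

If $g=0$ and $\delta=0$, all three are zero. The normalized gradient is $z=v^+-v^-$. The first term is a rescaled sample, and the second cancels the bias of the rescaling. When $\delta=0$, multiplying all samples at $x$ by a positive constant leaves $z$ unchanged.

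> **Algorithm 1: AdaGrad with Unbiased Normalized Gradient**
>
> Choose $x_1\in X$ and set $s_0=0$. For $t=1,2,\dots$:
>
> 1. Draw a sample $g_t$ and compute $\tau_t,v_t^\pm,z_t$ by (3) at $(x_t,s_{t-1})$.
> 2. If $\tau_1^2+\dots+\tau_t^2\ge N$ or $t=N$, set $T=t$ and stop.
> 3. For each cell $j$, set $s_{t,j}^2=s_{t-1,j}^2+|v_{t,j}^+|^2+|v_{t,j}^-|^2$.
> 4. For each cell $j$, set $x_{t+1,j}=\operatorname{Proj}_{X_j}(x_{t,j}-\eta z_{t,j}/s_{t,j})$, with $0/0=0$.

The last race is abandoned as soon as the sum of squared race times reaches $N$. By Cauchy–Schwarz the total race time is at most $N$, so a run uses at most $2N$ samples in expectation. Computing a key amounts to solving one monotone scalar equation. The rules for choosing the output among $x_1,\dots,x_T$ are given in the appendix.

## 4 Examples

Throughout the rest of the paper, $C$ denotes an absolute constant that may change between occurrences.

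### 4.1 Block Bounds near the Minimizer

Take $m=d$ and any partition into blocks $v^1,\dots,v^B$ of sizes $d_i$. Given $M_i>0$, let $L=\sum_iM_i\sqrt{d_i}$, and let $\pi_j=M_i/(L\sqrt{d_i})$ for $j$ in block $i$. Then

$$\|v\|_\pi^2=L\sum_i\frac{\sqrt{d_i}}{M_i}\|v^i\|_2^2,\tag{4}$$

which is at most $L^2$ when $\|v^i\|_2\le M_i$ for all $i$.

The hypotheses of Yu et al. therefore give (H2) with $K=0$ and $\Lambda=L$. They also give $f(x_t)-f(x^*)\le DL$, so the exceptional event in Theorem 1 is harmless. With $\eta=D_\infty/2$, the output $\hat x$ satisfies

$$\mathbb E f(\hat x)-f(x^*)\le\frac{CD_\infty\sum_iM_i\sqrt{d_i}}{\sqrt N}.\tag{5}$$

Since $L^2\le\sqrt{Bd}\sum_iM_i^2\sqrt{d_i}$, this is at most a constant times (1) with $T=N$, whatever step size is used there. It is smaller by a factor of order $\sqrt B$ when the blocks have equal size and one $M_i$ dominates. Ordinary AdaGrad also attains (5) under global bounds. The improvement is that local bounds now suffice.

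For $\rho>0$, let $\mathcal N_\rho=\{x^*+y:\sum_j\pi_j|y_j|^2\le\rho^2\}$.

**Proposition 1.** *Let $m$, $\pi$ and $L$ be arbitrary.*

*(a) Let $f$ be convex on $\mathbb R^d$, with subgradients of $\pi$-norm at most $L$ on $\mathcal N_\rho$. If $\mathbb E\|g-f'(x)\|_\pi^2\le\sigma^2$ on $X$, then (H1) holds with $\Lambda=L+\sigma$ and $K=D/\rho$. If $\|g-f'(x)\|_\pi\le\sigma$ almost surely, then (H2) holds with the same constants.*

*(b) Let $\xi$ be uniform on $n$ values. Let each $F(\cdot,\xi)$ be convex on $\mathbb R^d$, with subgradients of $\pi$-norm at most $L$ on $\mathcal N_\rho$, and let $F'(x,\xi)$ be a subgradient. Then (H2) holds with $\Lambda=L$ and $K=nD/\rho$.*

*Proof.* Let $\phi$ be convex with this bound on $\mathcal N_\rho$. For $x^*+y\in\mathcal N_\rho$,

$$\phi(x)+\langle\phi'(x),x^*+y-x\rangle\le\phi(x^*+y)\le\phi(x^*)+L\rho.$$

Maximizing over $y$ gives $\|\phi'(x)\|_\pi\le L+b_\phi(x)/\rho$, where

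$$b_\phi(x)=\phi(x^*)-\phi(x)+\langle\phi'(x),x-x^*\rangle\ge0.$$

On $X$ we have $b_f\le DG$, and (a) follows from the triangle inequality. In (b), the $n$ nonnegative numbers $b_{F(\cdot,\xi)}(x)$ have mean $b_f(x)$, so each is at most $nDG(x)$. ∎

The convex theorems require only $N\gtrsim K^2$, so in (a) we may take $\rho$ of order $D/\sqrt N$. Suppose block $i$ has noise level $\sigma_i$, and its gradient is bounded by $M_i$ on this shrinking neighborhood, with $\pi$ built from $M_i+\sigma_i$ as in (4). The rate is then

$$O\Big(\frac{D\sum_i(M_i+\sigma_i)\sqrt{d_i}}{\sqrt N}\Big),$$

however fast $f$ grows elsewhere. In (b) we may take $\rho$ of order $nD/\sqrt N$, and no bound on gradients or noise is needed outside $\mathcal N_\rho$. The method of Theorem 2 uses neither the partition nor these constants, so its bound holds for the best partition.

### 4.2 Generalized Lipschitz Problems

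Under the assumption of Kovalev (2026), take $m=1$, let $X$ be the ball of radius $\mathcal R$, and set $\eta=\mathcal R$. Then $D=2\mathcal R$, and (H1) holds with $\Lambda=\mathcal G_0$ and $K=D\mathcal G_1$.

Grönwall's inequality gives $f-f(x^*)\le D\Lambda e^K$ on $X$. For $N\ge400K^2$, the exceptional event in Theorem 1 thus contributes at most $CD\Lambda e^{-\sqrt N/20}$. We obtain $\mathbb Ef(\hat x)-f(x^*)\le\epsilon$ with

$$O\big(1+(\mathcal R\mathcal G_1)^2+(\mathcal R\mathcal G_0/\epsilon)^2\big)$$

samples in expectation. This matches the complexity Kovalev proves for exact gradients.

Our class is much larger. On $[-1,1]$ with $D=2$, the function

$$f(x)=|x-\tfrac14|+A\,(|x|-\tfrac12)_+$$

satisfies (H2) with $\Lambda=1$ and $K=8$ for every $A>0$. In contrast, a bound $|f'|\le\ell(f-f(x^*))$ with $\ell$ nondecreasing requires $\ell(1)\ge A$.

This example also shows that the algorithm behind (1) had to be changed. Fix its parameters and horizon, start it at $1$ and project it onto the interval. For large $A$ it alternates between $1$ and $-1$ throughout.

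### 4.3 Quasi-Convex Problems

Let $f$ be differentiable and quasi-convex on $\mathbb R^d$, with $f'=\nabla f$ and $f\le f(x^*)+\epsilon$ on $\mathcal N_\rho$. On the set $\mathcal U=\{x\in X:f(x)>f(x^*)+\epsilon\}$, suppose that $\nabla f\ne0$ and $\|g\|_\pi\le\nu\|\nabla f\|_\pi$ almost surely.

For $x\in\mathcal U$ and $x'\in\mathcal N_\rho$, quasi-convexity gives $\langle\nabla f(x),x'-x\rangle\le0$. Hence $\rho\|\nabla f(x)\|_\pi\le DG(x)$, and Theorem 3 applies with $K=\nu D/\rho$. With $O(\nu^2D^2/\rho^2)$ samples in expectation, some iterate is $\epsilon$-optimal with probability at least $0.99$. The gradients may vanish or explode at any rate.

## 5 Conclusion

Stochastic gradients can be normalized without biasing their direction and without losing more than a constant factor in sample complexity. This replaces the global block bounds of Yu et al. by local ones and extends the guarantee to quasi-convex objectives.

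Some limitations remain. We keep the assumption of bounded iterates, or a bounded domain. Theorem 2 needs an almost sure condition, stores the iterates, and depends polynomially on the inverse failure probability. Theorem 3 concerns the best iterate. We have not optimized the constants or tested the method numerically.

## Appendix

### A.1 Output Rules and Theorems

We complete Algorithm 1 with one of two output rules. Both favor iterates whose gradients are small.

> **Rule 1 (for $\delta>0$).** Run Algorithm 1 and draw $t$ uniformly from $\{1,\dots,N\}$. If $t\le T$, run a fresh race at $(x_t,s_{t-1})$ up to time $N$, and accept $x_t$ with probability $\min\{1,\delta W(N)\}$. Repeat the whole trial independently until a point $\hat x$ is accepted.

> **Rule 2 (for $\delta=0$, with $\beta\in(0,1)$).** Run Algorithm 1 once. Give each $t\le T$ a fresh race at $(x_t,s_{t-1})$ with its own clock, and an independent standard exponential variable $\gamma_t$. The *score* of $t$ is its current smallest key divided by $\gamma_t$. The *leader* is the index with the highest score, with ties going to the smallest index. Only the leader's clock runs. Stop after an independent total time uniform on $[0,N/\beta]$, and output the leader's iterate $\hat x$.

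**Theorem 1.** *Let $f$ be convex and let (H1) hold with $\Lambda>0$. Set $\delta=\Lambda$ and let $N\ge CK^2$. Then Rule 1 uses at most $CN$ samples in expectation, and there is an event $\mathcal E$ with*

$$\mathbb P(\mathcal E^c)\le Ce^{-\sqrt N/10},\qquad\mathbb E\big[(f(\hat x)-f(x^*))\mathbf 1_{\mathcal E}\big]\le\frac{CD\Lambda}{\sqrt N}.$$

**Theorem 2.** *Let $f$ be convex and let (H2) hold. Set $\delta=0$ and let $N\ge C\beta^{-5}K^2$. Then Rule 2 uses at most $3N/\beta$ samples in expectation, and with probability at least $1-C\beta$,*

$$f(\hat x)-f(x^*)\le\frac{C\beta^{-6}D\Lambda}{\sqrt N}.$$

**Theorem 3.** *Set $\delta=0$, with $f$ not necessarily convex. Suppose that at every point of a measurable set $\mathcal U\subseteq X$ we have $G(x)>0$ and $\|g\|_\pi\le KG(x)$ almost surely. Then Algorithm 1 satisfies*

$$\mathbb P(x_1,\dots,x_T\in\mathcal U)\le CK^2/N.$$

### A.2 Three Lemmas

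We use the Mecke equation (Last and Penrose, 2017, Chapter 4) in the following form. Let $\Pi=\{(r_k,g^{(k)})\}$ be the arrivals of a race, let $\Pi_{-k}$ omit arrival $k$, and let $g$ be an independent sample. For measurable $\Phi$ that is nonnegative or absolutely integrable,

$$\mathbb E\sum_k\Phi(r_k,g^{(k)},\Pi_{-k})=\int_0^\infty\mathbb E\,\Phi(r,g,\Pi)\,dr.\tag{6}$$

In the analysis, every race is continued forever and round $T$ is completed like the others.

The function $\Delta_s$ is convex, is nonincreasing in each $s_j$, and satisfies $0\le\Delta_s(v)\le\|v\|_1$. As a function of a scalar $y\ge0$, $\Delta_s(yv)$ is convex in $y$, concave in $y^2$, and zero at $y=0$. Therefore, for $y\ge1$,

$$y\Delta_s(v)\le\Delta_s(yv)\le y^2\Delta_s(v),\qquad\sqrt y\,u(w,g)\le u(yw,g)\le y\,u(w,g).\tag{7}$$

Differentiating at $y=1$ shows that, whenever $w(r,g)$ is finite,

$$w(r,g)/r\le\partial_rw(r,g)\le2w(r,g)/r.\tag{8}$$

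Call $x$ *degenerate* if $\delta=0$ and $g=0$ almost surely at $x$. At a nondegenerate point, with $s$ fixed, let $a>0$ solve $\mathbb Eu(a,g)=1$, and put

$$U=u(a,g),\qquad\kappa=\mathbb EU^2\ge1,\qquad c=\mathbb EW(\infty).$$

From the definition of $u$,

$$a\,(\mathbb E\|g\|_1+\delta)\le1.\tag{9}$$

**Lemma 1.** *At a nondegenerate point the following hold.*

1. *$\mathbb P(W(\infty)>a)=1/e$ and $a/e\le c\le3a$. For $0<y\le1$, $\mathbb P(W(\infty)\le ya)\le\sqrt y$. For $y\ge1$ and $r\ge\kappa\sqrt y$, $\mathbb P(W(r)>ya)\le e^{-3\sqrt y/4}$.*
2. *$\mathbb E\tau^2\le C\kappa$. The arrival time $r^*$ of the smallest of all keys satisfies $\mathbb Er^*\le C\kappa$.*
3. *$\mathbb Ez=c\,f'(x)$.*
4. *$\|z\|_1\le3\tau$, $R\Delta_s(v^+)\le\tau^2$ and $R\Delta_s(v^-)\le4\tau^2$.*
5. *The event $\{W(\infty)>a\}$ is independent of $g$. On it, $\tau\ge U$ and $|v_j^+|\ge a|g_j|$ for all $j$.*

*Proof.* **Part 1.** Arrival $k$ has key at most $w$ exactly when $r_k\le u(w,g^{(k)})$. Hence

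$$\mathbb P(W(r)>w)=\exp\big(-\mathbb E\min\{r,u(w,g)\}\big),\qquad 0<r\le\infty.$$

This gives $\mathbb P(W(\infty)>a)=1/e$, and so $c\ge a/e$. By (7), $\mathbb Eu(ya,g)$ is at most $\sqrt y$ for $y\le1$ and at least $\sqrt y$ for $y\ge1$. The bound for $y\le1$ follows, as does $c\le a(1+\int_1^\infty e^{-\sqrt y}dy)\le3a$.

For $y\ge1$ and $r\ge\kappa\sqrt y$, the inequality $\min\{\kappa,U\}\ge U-U^2/(4\kappa)$ gives

$$\mathbb E\min\{r,u(ya,g)\}\ge\sqrt y\,\mathbb E\min\{\kappa,U\}\ge\tfrac34\sqrt y.$$

**Part 2.** By monotonicity and right-continuity, $\{\tau>r\}=\{w(r,g)<W(r)\}$. Let

$$Y=\inf\{y\ge1:W(y\kappa)\le ya\}.$$

This variable is independent of $g$, and $\mathbb EY^2\le C$ by Part 1. If $r\ge\max\{YU,Y\kappa\}$, then (7) gives $w(r,g)\ge Ya\ge W(r)$, so $\tau\le r$. Thus

$$\mathbb P(\tau>r)\le\mathbb P(YU>r)+\mathbb P(\tau>r,\ Y\kappa>r/2).$$

The event $\{Y\kappa>r/2\}$ depends only on arrivals in $(0,r/2]$. The event $\{\tau>r\}$ implies that $w(r,g)<w(r,g^{(k)})$ for every arrival in $(r/2,r]$. Given that there are $n$ such arrivals, this last event has probability at most $1/(n+1)$ by exchangeability. Since $n$ is Poisson with mean $r/2$, its overall probability is at most $2/r$. It is independent of the earlier arrivals, so

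$$\mathbb P(\tau>r)\le\mathbb P(YU>r)+\frac2r\,\mathbb P(Y\kappa>r/2).$$

Integrating against $2r\,dr$ yields $\mathbb E\tau^2\le\kappa(\mathbb EY^2+8\mathbb EY)\le C\kappa$.

Call an arrival a *record* if it strictly lowers $W$. Let $\phi(r,g)$ be a function that may also depend on the arrivals before time $r$. Then (6) gives

$$\mathbb E\sum_{\text{records }k}\phi(r_k,g^{(k)})=\mathbb E\int_0^\tau\phi(r,g)\,dr.\tag{10}$$

Taking $\phi=1$ shows that there are finitely many records. Taking $\phi=r$ gives $\mathbb Er^*\le\mathbb E\tau^2/2$.

**Part 3.** Interpret $g\,\partial_rw(r,g)$ as zero when $g=0$. Since $w(r,g)\|g\|_1\le r$ for $g\ne0$, (8) gives $\|g\,\partial_rw(r,g)\|_1\le2$, and in particular $\|h\|_1\le2$.

Apply (10) to the bounded function $\phi(r,g)=g\,\partial_rw(r,g)-h(r-)$. The sum on the left telescopes to $h(\infty)$, and the integral on the right equals $v^+-v^-$. Hence $\mathbb Ez=\mathbb Eh(\infty)$.

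The finite keys are almost surely distinct, because their mean counting function $w\mapsto\mathbb Eu(w,g)$ is continuous. Applying (6) to the arrival with the smallest key gives

$$\mathbb Eh(\infty)=\mathbb E\int_0^\infty g\,\partial_rw(r,g)\,\mathbf 1\{w(r,g)<W(\infty)\}\,dr=\mathbb E[g\,W(\infty)]=c\,f'(x).$$

**Part 4.** If $g=0$ and $\delta=0$ there is nothing to prove. Otherwise $u(w(\tau,g),g)=\tau$, so $\|v^+\|_1\le\tau$ and $R\Delta_s(v^+)\le\tau^2$. Also $\|v^-\|_1\le2\tau$.

For $r<\tau$, either $h(r)=0$, or (8) gives $\tau h(r)=y\,w(r_k,g^{(k)})g^{(k)}$ for some $k$ and some $1\le y\le2\tau/r_k$. In the second case, (7) gives $R\Delta_s(\tau h(r))\le y^2r_k^2\le4\tau^2$. The vector $v^-$ is the average of $\tau h(r)$ over $(0,\tau)$, so convexity gives the same bound for $R\Delta_s(v^-)$.

**Part 5.** The race is independent of $g$, and the inequalities are trivial if $U=0$. If $U>0$ and $W(\infty)>a$, then $w(U,g)=a<W(U)$. Hence $\tau\ge U$ and $w(\tau,g)\ge a$. ∎

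We now add a subscript $t$ to quantities at $(x_t,s_{t-1})$, and write $\mathbb E_t$ for expectation given the earlier rounds. The event $\{t\le T\}$ and the numbers $a_t,c_t,\kappa_t,G_t$ are determined by those rounds. Since $G_t\le\mathbb E_t\|g_t\|_1$, inequality (9) gives

$$a_tG_t\le1.\tag{11}$$

At a degenerate point $\tau_t$, $z_t$ and $G_t$ vanish, and we set $a_t=c_t=U_t=0$ and $\kappa_t=1$. The stopping rule implies

$$\sum_{t<T}\tau_t^2<N\le\sum_{t\le T}(1+\tau_t^2).\tag{12}$$

**Lemma 2.** *For every $n\le T$,*

$$\sum_{t\le n}\langle z_t,x_t-x^*\rangle\le\frac{10D}{R}\sum_{t\le n}\tau_t^2.$$

*Proof.* This is the usual AdaGrad argument. If $s_{t,j}=0$ then $z_{t,j}=0$. Otherwise, since projection is nonexpansive,

$$\langle z_{t,j},x_{t,j}-x_j^*\rangle\le\frac{s_{t,j}}{2\eta}\big(|x_{t,j}-x_j^*|^2-|x_{t+1,j}-x_j^*|^2\big)+\frac{\eta|z_{t,j}|^2}{2s_{t,j}}.$$

We have $|z_{t,j}|^2\le2(s_{t,j}^2-s_{t-1,j}^2)\le4s_{t,j}(s_{t,j}-s_{t-1,j})$. Summation by parts therefore bounds the total for cell $j$ by

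$$\Big(\frac{D_\infty^2}{2\eta}+2\eta\Big)s_{n,j}=2Ds_{n,j}.$$

Finally, concavity of the square root and Lemma 1(4) give

$$\sum_j(s_{t,j}-s_{t-1,j})\le\Delta_{s_{t-1}}(v_t^+)+\Delta_{s_{t-1}}(v_t^-)\le5\tau_t^2/R.\qquad∎$$

The next lemma compares the size $u$ with the unknown norm. Fix $\theta\in(0,1]$. Call $g_t$ *oversized* if $\theta U_t>2a_t(\|g_t\|_\pi+\delta)$, and put $\chi_t=\mathbb E_t[U_t^2\mathbf 1\{g_t\text{ oversized}\}]$.

**Lemma 3.** *We have $\mathbb E\sum_{t\le T}\chi_t\le2\theta^2N$. At a nondegenerate iterate, for every $\lambda\ge0$,*

$$\kappa_t\le\chi_t+\frac4\theta\,a_t(\lambda+\delta)+\frac4{\theta^2}\,a_t^2\,\mathbb E_t(\|g_t\|_\pi-\lambda)_+^2.\tag{13}$$

*Proof.* Let $b_t=a_tg_t$ if $g_t$ is oversized and $W_t(\infty)>a_t$, and let $b_t=0$ otherwise. Put $S=R\sum_{t\le T}\Delta_{s_{t-1}}(b_t)$.

An oversized sample has $a_t^2(\|g_t\|_1+\delta)^2\le U_t^2/4$. It therefore satisfies

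$$R\Delta_{s_{t-1}}(a_tg_t)\ge\tfrac34U_t^2\ge3\theta^{-2}\|a_tg_t\|_\pi^2.\tag{14}$$

By Lemma 1(5), $s_{t-1,j}^2\ge\sum_{i<t}|b_{i,j}|^2$. Replacing $s_{t-1,j}^2$ by this lower bound can only increase $S$, and it makes the sum telescope. Cauchy–Schwarz and (14) then give

$$S\le R\sum_j\Big(\sum_{t\le T}|b_{t,j}|^2\Big)^{1/2}\le R\Big(\sum_{t\le T}\|b_t\|_\pi^2\Big)^{1/2}\le R\theta\sqrt{S/3}.$$

Thus $S\le\theta^2N/3$. On the other hand, (14) and Lemma 1(1, 5) give $\mathbb ES\ge\frac3{4e}\mathbb E\sum_{t\le T}\chi_t$. This proves the first claim.

For the second, let $\psi=(\|g_t\|_\pi-\lambda)_+$. If $g_t$ is not oversized, then

$$U_t^2\le\frac{2a_t}\theta(\lambda+\delta+\psi)U_t\le\frac{2a_t}{\theta}(\lambda+\delta)U_t+\frac{U_t^2}2+\frac{2a_t^2\psi^2}{\theta^2}.$$

Rearrange, take expectations and use $\mathbb E_tU_t=1$. ∎

### A.3 Proof of Theorem 1

Since $\delta=\Lambda>0$, no point is degenerate. Also $K\le R$. Put $\psi_t=(\|g_t\|_\pi-KG_t)_+$. By (H1), (9) and (11),

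$$a_t^2\,\mathbb E_t\psi_t^2\le a_t(\Lambda+KG_t)\le1+K.\tag{15}$$

The variable $Z=\|g_t\|_1+\Lambda$ is at most $\Lambda+KG_t+\psi_t$, so $Z^2\le2Z(\Lambda+KG_t)+\psi_t^2$. Using (9) and (15),

$$\kappa_t\le Ra_t\mathbb E_t\|g_t\|_1+a_t^2\mathbb E_tZ^2\le R+3(1+K)\le7R.\tag{16}$$

**The weighted error.** Define the finite quantities

$$V=\mathbb E\sum_{t\le T}\kappa_t,\qquad\Gamma=\mathbb E\sum_{t\le T}a_tG_t,\qquad\Sigma=\mathbb E\sum_{t\le T}a_t.$$

Take expectations in Lemma 2 and in (12). Lemma 1(1–3) and $G_t\ge0$ give

$$\Gamma\le CV/R,\qquad N\le CV.\tag{17}$$

Lemma 3 with $\lambda=KG_t$, together with (15), gives

$$V\le2\theta^2N+8\theta^{-2}(\Lambda\Sigma+K\Gamma).$$

By (17), we can choose an absolute $\theta$ with $2\theta^2N\le V/3$. If the constant in $N\ge CK^2$ is large enough, then also $8\theta^{-2}K\Gamma\le V/3$. Hence $V\le C\Lambda\Sigma$, and (17) yields

$$\Lambda\Sigma\ge N/C,\qquad\Gamma/\Sigma\le C\Lambda/R.\tag{18}$$

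**The output.** We have $\Lambda a_t\le1$, and the fresh race has $W(N)>a_t$ with probability at least $1/e$. A trial is therefore accepted with probability

$$p\ge\frac{\Lambda\Sigma}{eN}\ge\frac1C.$$

Each trial uses at most $3N$ samples in expectation, so Wald's identity gives the sample bound.

We may assume $N\ge49$, since otherwise $\mathcal E=\emptyset$ works. Let $y_0=N/49$, and let $\mathcal E$ be the event that $W(N)\le y_0a_t$ in the accepted trial. By (16), $N\ge\kappa_t\sqrt{y_0}$. So in any one trial, given the run and the index $t$, Lemma 1(1) shows that

$$\mathbb P(W(N)>y_0a_t)\le e^{-3R/28}$$

and

$$\mathbb E\big[W(N)\mathbf 1\{W(N)\le y_0a_t\}\big]\le a_t\Big(1+\int_1^{y_0}e^{-3\sqrt y/4}dy\Big)\le5a_t.$$

The accepted trial is distributed as one trial conditioned on acceptance. Hence $\mathbb P(\mathcal E^c)\le e^{-3R/28}/p\le Ce^{-R/10}$, and by (18),

$$\mathbb E[G(\hat x)\mathbf 1_{\mathcal E}]\le\frac{5\Lambda\Gamma}{Np}\le\frac{5e\Gamma}{\Sigma}\le\frac{C\Lambda}R.$$

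The theorem follows from $f-f(x^*)\le DG$. ∎

### A.4 Proof of Theorem 2

The selection stage draws samples at rate one for time at most $N/\beta$, which gives the sample bound. Sums over $t$ below run over $t\le T$. As before, $K\le R$.

**Step 1: the weighted error is small on most runs.** Put

$$\mathcal K=\sum_t\kappa_t,\qquad\zeta_t=\frac{\langle z_t,x_t-x^*\rangle}D\,\mathbf 1\{\tau_t\le R\},\qquad\mathcal M=\sum_t(\mathbb E_t\zeta_t-\zeta_t).$$

Lemma 1(4) gives $|\zeta_t|\le3\min\{\tau_t,R\}$. By (12) and orthogonality of martingale differences, $\mathbb E\mathcal M^2\le18N$.

Every round $t<T$ has $\tau_t<R$. Lemma 2 with $n=T-1$ therefore gives $\sum_t\zeta_t\le10R+3R$. Also, by Lemma 1,

$$\mathbb E_t\zeta_t\ge c_tG_t-3\,\mathbb E_t\tau_t^2/R\ge c_tG_t-C\kappa_t/R.$$

Together these give

$$\sum_tc_tG_t\le13R+|\mathcal M|+C\mathcal K/R.\tag{19}$$

Take $\theta=\beta$ in Lemma 3. Each of the events

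$$|\mathcal M|\le R/\sqrt\beta,\qquad\sum_t\chi_t\le\beta N/2,\qquad\mathcal K>\beta N\tag{20}$$

has probability at least $1-C\beta$. The first two bounds follow from Chebyshev's and Markov's inequalities. For the third, recall that $\kappa_t$ is determined before round $t$. Hence (12) and Lemma 1(2) give

$$N\,\mathbb P(\mathcal K\le\beta N)\le\mathbb E\sum_t(1+\tau_t^2)\,\mathbf 1\{\kappa_1+\dots+\kappa_t\le\beta N\}\le C\beta N.$$

Suppose that (20) holds and no iterate is degenerate. Summing (13) with $\lambda=\Lambda+KG_t$ gives $\mathcal K\le8\beta^{-1}\sum_ta_t(\Lambda+KG_t)$. Since $R<\mathcal K/(\beta R)$, inequality (19) yields

$$\sum_ta_tG_t\le\frac{C\beta^{-3/2}\mathcal K}R\le\frac{C\beta^{-5/2}}R\sum_ta_t(\Lambda+KG_t).$$

The assumption on $N$ lets us absorb the term containing $K$. For an absolute constant $C_0\ge1$, we obtain

$$\sum_ta_tG_t\le\epsilon_0\sum_ta_t,\qquad\epsilon_0=\frac{C_0\beta^{-5/2}\Lambda}{R}.\tag{21}$$

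On any run, call an index $t$ *poor* if $G_t>\beta^{-3}\epsilon_0$. It suffices to show that the output is poor with probability at most $C\beta$. When (21) holds, $\sum_{t\text{ poor}}a_t\le\beta^3\sum_ta_t$.

**Step 2: the eventual leader is rarely poor.** Let $W_t'$ be the smallest key of the whole fresh race for index $t$, and let $t^\circ$ maximize $W_t'/\gamma_t$. If some iterate is degenerate, its score is infinite. Then $x_{t^\circ}$ is degenerate, so $G_{t^\circ}=0$ and $t^\circ$ is not poor.

Otherwise, condition on a run satisfying (21). Given the fresh races, $t^\circ=t$ with probability $W_t'/\sum_iW_i'$. Lemma 1(1) gives $\mathbb P(W_t'\le\beta^2a_t)\le\beta$. By Markov's inequality, with probability at least $1-2\beta$, the indices with $W_t'\le\beta^2a_t$ carry at most half of $\sum_ta_t$. In that case $\sum_tW_t'\ge\frac12\beta^2\sum_ta_t$. Since $\mathbb EW_t'\le3a_t$, the conditional probability that $t^\circ$ is poor is at most

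$$2\beta+\frac{3\sum_{t\text{ poor}}a_t}{\frac12\beta^2\sum_ta_t}\le8\beta.$$

Combining this with Step 1 gives $\mathbb P(t^\circ\text{ is poor})\le C\beta$.

**Step 3: other poor indices lead only briefly.** Let $r_t^*$ be the time on clock $t$ at which the key $W_t'$ arrives. Scores never increase. Once the clock of a poor index $t\neq t^\circ$ reaches $r_t^*$, its score stays strictly below that of $t^\circ$, almost surely. So if $t^\circ$ is not poor, the total time during which a poor index leads is at most $\sum_{t\text{ poor}}r_t^*$.

At a poor index, $\Lambda\le RG_t$. By (H2) and (11), $a_t\|g_t\|_1\le2R$, and hence $U_t^2\le2R^2+4R^2=6N$. Use this bound for round $T$, and Lemma 1(5) with (12) for the earlier rounds. This gives

$$\sum_{t\text{ poor}}U_t^2\,\mathbf 1\{W_t(\infty)>a_t\}\le7N.$$

Whether $t$ is poor is determined before round $t$. Taking expectations therefore gives $\mathbb E\sum_{t\text{ poor}}\kappa_t\le7eN$. By Lemma 1(2), $\mathbb E\sum_{t\text{ poor}}r_t^*\le CN$.

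The stopping time is independent and uniform on $[0,N/\beta]$. Hence the probability that the output is poor while $t^\circ$ is not is at most $C\beta$. Together with Step 2, this proves the theorem. ∎

### A.5 Proof of Theorem 3

Restrict all sums to the rounds $t\le T$ with $x_1,\dots,x_t\in\mathcal U$. These rounds form an initial segment, membership is determined before round $t$, and none of them is degenerate. Define $V$ and $\Gamma$ as in Section A.3, using these restricted sums. By (11), $U_t^2\le RK+K^2$, so both are finite.

Lemmas 1 and 2 give $\Gamma\le C_1V/R$ for an absolute constant $C_1$. Lemma 3 with $\lambda=KG_t$ gives

$$V\le2\theta^2N+\frac{4K}\theta\Gamma\le2\theta^2N+\frac{4C_1K}{\theta R}V.$$

If $\mathcal U$ is empty or $8C_1K>R$, the theorem is trivial. Otherwise $K>0$, and taking $\theta=8C_1K/R$ gives $V\le CK^2$.

On the event that all iterates lie in $\mathcal U$, the restricted sum of $1+\tau_t^2$ is at least $N$ by (12). The expectation of that sum is at most $CV$. Markov's inequality completes the proof. ∎

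**Remark (optimality).** Take $m=1$ and let $X$ be a ball of diameter $D$. In sufficiently high dimension, every randomized first-order method needs $\Omega(D^2\Lambda^2/\epsilon^2)$ queries to minimize a convex $\Lambda$-Lipschitz function $\phi$ to accuracy $\epsilon$ with constant probability (Woodworth and Srebro, 2017). Their hard instances are rotations of one function, so $\min\phi$ may be assumed known. These instances satisfy (H2) with $K=0$, so the term $D^2\Lambda^2/\epsilon^2$ cannot be improved.

For the other term, take such a $\phi$ with Lipschitz constant $1$, and let $f=(\phi-\min\phi-\epsilon)_+$. Use the zero subgradient where $f=0$, and let $x^*$ minimize $\phi$. Then (H2) holds with $\Lambda=0$ and $K=D/\epsilon$. Every minimizer of $f$ is $\epsilon$-optimal for $\phi$, so finding one takes $\Omega(K^2)$ queries. The requirement $N\gtrsim K^2$ is therefore also necessary.
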